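# Sparse-penalized deep neural networks under polynomial weak dependence: a maximal inequality and the critical penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study deep learning from a process that satisfies only a covariance inequality with polynomial decay $r^{-\gamma}$. Our main result is a maximal inequality for strongly mixing observations in a finite set of polynomial size. Up to a factor $n^{o(1)}$, it has the form known under $\beta$-mixing, and is thus logarithmic in the number of functions. It gives oracle inequalities with fast rates for sparse-penalized networks under $\psi$-weak dependence, for every $\gamma>1$ and in every dimension. Under strong mixing, every penalty $n^{-\mu}$ with $0<\mu<1$ is admissible. Under $\theta$-, $\eta$-, $\kappa$- and $\lambda$-dependence, the estimator can be inconsistent beyond a critical exponent, which we determine to first order in $1/\gamma$. We also find the minimax exponent of classification with a smooth boundary under polynomial strong mixing.

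## 1 Introduction

Risk bounds for sparse deep neural networks (DNNs) rest on one estimate. Up to a small error, a network with $S$ nonzero weights is one of $\exp(S\,\mathrm{polylog}\,n)$ functions. For independent data, the largest deviation among that many empirical means is $\sqrt{S/n}$, up to logarithms; see [15, 17, 20]. For time series, this estimate has been obtained by coupling under $\beta$-mixing [6, 10, 16, 18], or from a Bernstein-type inequality [13, 14].

Let $Z_t=(X_t,Y_t)$, $1\le t\le n$, be observations from a stationary process, and let $\ell$ be a loss. The sparse-penalized DNN (SPDNN) estimator of Ohn and Kim [17] minimizes
$$\frac1n\sum_{t=1}^n\ell(h(X_t),Y_t)+\lambda_n\|\theta(h)\|_{\rm clip},\qquad \|\theta\|_{\rm clip}=\sum_j\Big(\frac{|\theta_j|}{\tau_n}\wedge1\Big),\tag{1.1}$$
where $\theta(h)$ is the parameter vector of $h$. Kengne and Wade [12] asked how to calibrate it under $\psi$-weak dependence with coefficients $O(r^{-\gamma})$. For $\gamma>3$, they state oracle inequalities with remainders slower than $n^{-1/2}$.

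In that setting there is in general neither a coupling nor an exponential inequality, so a union bound over the networks fails. The difficulty is already present under polynomial strong mixing. The maximal inequalities of [3, 4] then grow as a power of the number of functions, while the recent entropy bound of Dedecker, Kroll, Merlevède and Wendler [7] needs a geometric rate.

We show that the cost is nevertheless logarithmic, provided that the observations are read with polynomial precision. Our contributions are the following.

(i) **A maximal inequality under strong mixing.** Theorem 4.1 gives, up to $n^{o(1)}$, the analogue for bounded functions of the inequality of Doukhan, Massart and Rio [10], with $\alpha$ in place of $\beta$. It holds for any mixing rate and any number of functions.

(ii) **Oracle inequalities and the critical penalty.** For regression and classification, we give a range of penalties in which the SPDNN has an oracle property with fast rates. The range does not depend on the dimension. We show that it is sharp to first order in $1/\gamma$, and that the range stated in [12] is too large.

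(iii) **Minimax classification.** For smooth boundaries, polynomial strong mixing adds exactly $1/\gamma$ to the complexity exponent in Tsybakov's rate [21]. The SPDNN attains the resulting rate up to $n^{o(1)}$.

Sections 2 and 3 give the assumptions and the estimator. Section 4 states the maximal inequality. Sections 5 and 6 treat regression and classification, and Section 7 contains the proofs.

## 2 Notations and assumptions

Throughout, $Z_t\in[0,1]^d\times\mathbb R$, and Lipschitz constants refer to the $\ell^1$ norm. We write $\mathrm{Ent}$ for Shannon entropy and $I$ for mutual information. The constants in $\lesssim$ and the factors $n^{o(1)}$ depend only on the fixed parameters of the assumptions. In particular, they are uniform over processes.

For two $\sigma$-fields, set $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$. The strong mixing coefficients of a sequence are $\alpha(0)=1$ and
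$$\alpha(r)=\sup_t\alpha\big(\sigma(Z_s,s\le t),\sigma(Z_s,s\ge t+r)\big),\qquad r\ge1.$$

**Definition 2.1** ([9]). The process is $\psi$-weakly dependent with coefficients $\epsilon(r)$ if
$$|\mathrm{Cov}(g_1(Z_{s_1},\dots,Z_{s_u}),g_2(Z_{t_1},\dots,Z_{t_v}))|\le\psi\big(u\,\mathrm{Lip}(g_1),v\,\mathrm{Lip}(g_2)\big)\,\epsilon(r)$$
for all $r\ge1$, all $s_1\le\dots\le s_u\le s_u+r\le t_1\le\dots\le t_v$, and all Lipschitz $g_1,g_2$ bounded by 1.

We attach an order $k$ to each of the usual choices.

| Dependence | $\psi(a,b)$ | $k$ |
|---|---|---|
| strong mixing | $4$ | 0 |
| $\theta$ | $b$ | 1 |
| $\eta$ | $a+b$ | 1 |
| $\kappa$ | $ab$ | 2 |
| $\lambda$ | $a+b+ab$ | 2 |

**(A1)** The process is stationary and of one of these five types, with $\epsilon(r)\le c_0r^{-\gamma}$ for some $\gamma>1$.

**(A2)** $\mathbb E\exp(Y_0^2/c_1)\le2$ for some $c_1\ge2$.

Fix $\nu>0$ with $k\nu<\gamma$, and set $\delta=1/\lceil n^\nu\rceil$. We truncate $Y_t$ at $\pm\lceil\log n\rceil$. We then round each coordinate of each observation to one of its two neighbours in $\delta\mathbb Z$, independently and without bias. The result is denoted by $\tilde Z_t=(\tilde X_t,\tilde Y_t)$. The effective sample size will be $n^\omega$, where
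$$\omega=1-\frac{k(1+\nu)}{\gamma+k}\in(0,1].\tag{2.1}$$
Under strong mixing, $\omega=1$ for every $\nu$.

## 3 Deep Neural Networks

A network with $L$ hidden layers is a map $A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$ from $\mathbb R^d$ to $\mathbb R$. The $A_j$ are affine, $\sigma$ is the coordinatewise ReLU, and $\theta(h)$ lists all weights and shifts. Let $\mathcal H_n$ be the class of networks with depth at most $L_n$, width at most $N_n$ and $\|\theta(h)\|_\infty\le B_n$, with output truncated to $[-1,1]$.

**(A3)** $L_n=\lceil c_2\log n\rceil$ and $N_n=B_n=\lceil n^{c_2}\rceil$, for a sufficiently large constant $c_2$. Moreover, $\lambda_n=n^{-\mu}$ with $\mu>0$, and $\tau_n\le1/(nG_n)$, where $G_n=(L_n+1)((N_n+1)B_n)^{L_n+1}$.

The estimator $\hat h_n$ is any measurable minimizer over $\mathcal H_n$ of (1.1), computed from $\tilde Z_1,\dots,\tilde Z_n$. Inputs are also rounded at prediction time. Thus, with $h^*$ the target function, the excess risk of a fixed $h$ is
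$$\mathcal E(h)=\mathbb E\,\ell(h(\tilde X_0),Y_0)-\mathbb E\,\ell(h^*(X_0),Y_0).$$
For a convex loss, $\mathcal E(h)$ also bounds the excess risk of the deterministic predictor $x\mapsto\mathbb E[h(\tilde X_0)\mid X_0=x]$.

## 4 A maximal inequality

Write $P_nf=n^{-1}\sum_tf(Z_t)$ and $P=n^{-1}\sum_tP_t$, where $P_t$ is the law of $Z_t$.

**Theorem 4.1.** *Let $Z_1,\dots,Z_n$ take values in a set $E$ of $K$ points, with $nK\ge16$, and let $\alpha(r)$ be their strong mixing coefficients. Let $\hat f:E\to[-1,1]$ be a random function that ranges over a finite class and depends arbitrarily on the data. Suppose that $\mathrm{Ent}(\hat f)\vee1\le H$ and $\mathbb EP\hat f^2\le v$. Then, for every integer $1\le b\le n$,*
$$\big|\mathbb E(P_n\hat f-P\hat f)\big|\le\Lambda\Big\{\sqrt{\frac{H\,V(v)}n}+\frac{bH}n+\alpha(b)\Big\},\qquad V(v)=\sum_{r=0}^{b-1}\big(\alpha(r)\wedge v\big).$$
*Here $\Lambda=\exp\big(C\sqrt{\log(nK)\log\log(nK)}\big)$, and $C$ is universal.*

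**Remark 4.2.** The quantity $V$ is the usual variance bound for a single function [19]. The factor $\Lambda$ is $n^{o(1)}$ whenever $\log K=o(\log^2n/\log\log n)$. Suppose that this holds and that the coefficients are summable. Choosing $\hat f$ as a maximizer, with the appropriate sign, gives
$$\mathbb E\max_{f\in\mathcal F}|P_nf-Pf|\le n^{o(1)}\sqrt{\frac{\log(2|\mathcal F|)}n}$$
for every finite class $\mathcal F$ of functions bounded by 1.

**Corollary 4.3.** *Assume (A1). Let $\hat f,H,v$ be as in Theorem 4.1, with $P_n$ and $P$ now referring to the rounded observations. Then*
$$\big|\mathbb E(P_n\hat f-P\hat f)\big|\le n^{o(1)}\Big\{\sqrt{v^{1-1/\gamma}\frac H{n^\omega}}+\Big(\frac H{n^\omega}\Big)^{\gamma/(\gamma+1)}\Big\}.$$

## 5 Nonparametric regression

Let $\ell$ be the square loss and $h^*(x)=\mathbb E[Y_0\mid X_0=x]$, with $|h^*|\le1$. The errors $Y_t-h^*(X_t)$ need not be martingale differences.

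**Theorem 5.1.** *Assume (A1)–(A3) and $\mu<\omega$. For $n$ large enough,*
$$\mathbb E\,\mathcal E(\hat h_n)\le2\inf_{h\in\mathcal H_n}\big\{\mathcal E(h)+\lambda_n(1+\|\theta(h)\|_{\rm clip})\big\}+n^{-\gamma(\omega-\mu)+o(1)}.$$

After balancing in $\mu$, a network with $S$ parameters costs $(S/n^\omega)^{\gamma/(\gamma+1)}$. Under strong mixing, this is the exponent obtained in [18] under polynomial $\beta$-mixing.

For $k\ge1$, the condition $\mu<\omega$ excludes the penalties of order $1/n$ that are used for independent data. The next theorem shows that such a restriction is necessary.

**Theorem 5.2.** *Consider $\theta$-, $\eta$-, $\kappa$- or $\lambda$-dependence. Let $c_0>0$, $\gamma>1$, $0<\nu<\gamma/(2k)$ and*
$$\mu>1-\frac{k(1+\nu)}{\gamma+2k}.$$
*There is a dimension $d$ with the following property. Under (A3), for every large $n$, there is an ergodic process satisfying (A1), with $Y_t=h^*(X_t)\in\{-1,1\}$ and $\tilde Z_t=Z_t$, such that*
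$$\inf_{h\in\mathcal H_n}\big\{\mathcal E(h)+\lambda_n(1+\|\theta(h)\|_{\rm clip})\big\}\to0,\qquad\liminf_{n\to\infty}\mathbb E\,\mathcal E(\hat h_n)\ge\tfrac12.$$
*The same holds for the hinge loss.*

**Remark 5.3.** Let $\mu_c$ be the exponent up to which the oracle property holds in every dimension, uniformly under (A1)–(A2). For $k\in\{1,2\}$ and $\nu<\gamma/(2k)$, the two theorems give
$$1-\frac{k(1+\nu)}{\gamma+k}\le\mu_c\le1-\frac{k(1+\nu)}{\gamma+2k}.$$
Hence $\mu_c=1-k(1+\nu)/\gamma+O(\gamma^{-2})$. We have not determined $\mu_c$ exactly. For $\gamma>2$ and $\nu<\gamma/4$, the bounds already separate the three orders $k=0,1,2$.

Rounding does not change the data in Theorem 5.2, so the theorem also applies to the original SPDNN. Consequently, Theorems 4.1 and 5.1 of [12], which allow penalties close to $1/n$, cannot hold uniformly over the processes satisfying (A1), however large $\gamma$ is.

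## 6 Binary time series classification

Let $Y_t\in\{-1,1\}$ and $\ell(u,y)=(1-uy)_+$. Set $m(x)=\mathbb E[Y_0\mid X_0=x]$ and $h^*=\mathrm{sign}(m)$. The excess hinge risk bounds the excess misclassification risk. We use Tsybakov's noise condition in the following form, where $a=0$ is Massart's condition.

**(A4)** For some $a\ge0$, $\mathbb P(|m(X_0)|<u^a/c_3)\le c_3u$ for all $u>0$.

**Theorem 6.1.** *Assume (A1), (A3), (A4) and $\mu<\omega$. For $n$ large enough,*
$$\mathbb E\,\mathcal E(\hat h_n)\le2\inf_{h\in\mathcal H_n}\big\{\mathcal E(h)+\lambda_n(1+\|\theta(h)\|_{\rm clip})\big\}+n^{-\frac{(1+a)(\omega-\mu)}{a+1/\gamma}+o(1)}.$$
*Without (A4), the inequality holds with remainder $n^{-(\omega-\mu)+o(1)}$.*

Now let $d\ge2$, $x=(x',x_d)$, $s>0$ and $C_0\ge4^{1+a}$. Let $\mathcal Q$ be the set of processes satisfying (A1), for a given type of dependence, such that $X_0$ has a density bounded by $C_0$ and
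$$C_0^{-1}|x_d-g(x')|^a\le\mathrm{sign}(x_d-g(x'))\,m(x)\le C_0|x_d-g(x')|^a\qquad P_{X_0}\text{-a.e.}$$
for some $g$ in the unit Hölder ball of smoothness $s$ on $[0,1]^{d-1}$. Two-sided conditions of this kind appear in [5].

**Theorem 6.2.** *Set $\zeta=(d-1)/s$, and define $\chi$ by*
$$\frac1\chi=\Big(1+2a+\zeta+\frac1\gamma\Big)\Big(1+\frac k\gamma\Big)+\frac k{\gamma(s\wedge1)}.$$

*(a) Under (A3), with $\nu=\chi/(s\wedge1)$ and $\mu=(1+a+\zeta)\chi$,*
$$\sup_{\mathcal Q}\mathbb E\,\mathcal E(\hat h_n)\le n^{-(1+a)\chi+o(1)}.$$

*(b) For every classifier built from $Z_1,\dots,Z_n$, the supremum over $\mathcal Q$ of the expected excess misclassification risk is $\gtrsim n^{-(1+a)/(1+2a+\zeta+1/\gamma)}$.*

*In particular, under strong mixing the minimax risk is*
$$n^{-\frac{1+a}{1+2a+\zeta+1/\gamma}+o(1)},$$
*and the SPDNN attains it.*

For independent data, the exponent is $(1+a)/(1+2a+\zeta)$; see [21]. Polynomial mixing therefore slows classification for every finite $\gamma$. Upper bounds for classification under $\beta$- and $\rho$-mixing conditions are given in [6].

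## 7 Proofs of the main results

### 7.1 Proof of Theorem 4.1

We replace $\hat f$ by its prediction from the past, replace that prediction by its prediction from the future, and continue in this way. Lemma 7.1 shows that each replacement changes the deviation little. Lemma 7.2 shows that it keeps the entropy under control. By Lemma 7.3, it also brings the function closer to a deterministic one, which has no deviation.

For a random array $g=(g_t(x))_{t\le n,\,x\in E}$, put
$$\langle g\rangle=\frac1n\sum_t\mathbb Eg_t(Z_t),\qquad[g]=\frac1n\sum_t\mathbb EP_tg_t,$$
$$D(g)=\langle g\rangle-[g],\qquad M(g)=\tfrac12(\langle g\rangle+[g]).$$
The functional $D$ is linear and vanishes on deterministic arrays. We identify a random set $A\subset\{1,\dots,n\}\times E$, with sections $A_t$, with its indicator. We will use the inequality $(\sqrt p-\sqrt{p'})^2\le\mathrm{kl}(p,p')$ for the Kullback–Leibler divergence of two Bernoulli laws.

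The first lemma is a delayed version of the mutual information bound of [22]; compare [1].

**Lemma 7.1.** *Let $r\ge1$ and $q_t(x)=\mathbb P(x\in A_t\mid Z_s,s\le t-r)$. Then $[q]=[A]$, and*
$$\big|\langle A\rangle^{1/2}-\langle q\rangle^{1/2}\big|^2\le r\,\mathrm{Ent}(A)/n.$$

*Proof.* The first identity is immediate. Let $I_t=I(A;Z_t\mid Z_s,s\le t-r)$. This is the divergence between the true law and the law under which $A$ and $Z_t$ are conditionally independent. The event $\{Z_t\in A_t\}$ has probabilities $\mathbb P(Z_t\in A_t)$ and $\mathbb Eq_t(Z_t)$ under these two laws. Their square roots therefore differ by at most $\sqrt{I_t}$.

By the chain rule, $I_t\le\sum_{t-r<u\le t}I(A;Z_u\mid Z_s,s<u)$, so $\sum_tI_t\le r\,\mathrm{Ent}(A)$. The triangle inequality in $\mathbb R^n$ completes the proof. ∎

The second lemma encodes conditional probabilities by sending a message only when the current prediction is wrong. This device is familiar from mistake-bound learning and from private multiplicative weights [11].

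**Lemma 7.2.** *Let $W\in\{0,1\}^N$ be random, with $\mathrm{Ent}(W)\vee1\le H$. Let $\mathcal G_1\subset\dots\subset\mathcal G_N$ be $\sigma$-fields, let $a_i=\mathbb P(W_i=1\mid\mathcal G_i)^{1/2}$, and let $\varepsilon=2^{-j}$ with $j\ge1$. There are $\mathcal G_i$-measurable $\tilde a_i\in[0,1]$ such that*
$$|\tilde a_i-a_i|\le\varepsilon,\qquad\mathrm{Ent}(\tilde a_1,\dots,\tilde a_N)\le5H\varepsilon^{-2}\log(3N/\varepsilon).$$

*Proof.* Let $c_i$ be a multiple of $\varepsilon/2$ nearest to $a_i$. Define messages $m_i$ recursively, with $p_i=\mathbb P(W_i=1\mid m_1,\dots,m_{i-1})$. If $|c_i-\sqrt{p_i}|\le3\varepsilon/4$, set $m_i=*$ and $\tilde a_i=\sqrt{p_i}$. Otherwise, set $m_i=\tilde a_i=c_i$. Then $m_i$ and $\tilde a_i$ are $\mathcal G_i$-measurable, and $|\tilde a_i-a_i|\le\varepsilon$.

Let $p_i'=\mathbb P(W_i=1\mid m_1,\dots,m_i)=\mathbb E[a_i^2\mid m_1,\dots,m_i]$. On $\{m_i=c\}$ with $c\ne*$, we have $|a_i-c|\le\varepsilon/4$. Hence $|\sqrt{p_i'}-c|\le\varepsilon/4$ and $|\sqrt{p_i'}-\sqrt{p_i}|\ge\varepsilon/2$ on that event. It follows that
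$$I(W;m_i\mid m_1,\dots,m_{i-1})\ge\mathbb E\,\mathrm{kl}(p_i',p_i)\ge\frac{\varepsilon^2}4\,\mathbb P(m_i\ne*).$$
The left-hand sides sum to at most $H$. So the number $T$ of messages other than $*$ satisfies $\mathbb ET\le4H/\varepsilon^2$.

The vector $\tilde a$ is determined by $T$ and by the positions and values of these messages. Its entropy is thus at most $\log(N+1)+\mathbb ET\log(3N/\varepsilon)$. ∎

The third lemma is a form of the Hilbert space covariance inequality of [8].

**Lemma 7.3.** *Let $\mathcal A,\mathcal B$ be finite $\sigma$-fields, and let $U$ be an $\mathcal A$-measurable vector with $\|U\|_2\le R$. Then $\mathbb E\|\mathbb E[U\mid\mathcal B]-\mathbb EU\|_2\le8R\,\alpha(\mathcal A,\mathcal B)$.*

*Proof.* Let $U'$ be the unit vector in the direction of $\mathbb E[U\mid\mathcal B]-\mathbb EU$, or zero if this difference vanishes. The left-hand side equals
$$\sum_{A,B}\big(\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)\big)\,U_A\cdot U_B',$$
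where the sum runs over atoms. With signs in place of the vectors, this sum is at most $4\alpha(\mathcal A,\mathcal B)$. Apply Grothendieck's inequality, whose real constant is less than 2. ∎

Call $A$ *adapted* if either every $A_t$ is $\sigma(Z_s,s\le t)$-measurable, or every $A_t$ is $\sigma(Z_s,s\ge t)$-measurable. Define
$$H(A)=\mathrm{Ent}(A)\vee1,\qquad R(A)=\operatorname{ess\,sup}\max_t|A_t|^{1/2},$$
$$\Psi(A)=\sqrt{\frac{H(A)V(M(A))}n}+\alpha(b)+\frac1n,\qquad\Theta(A)=\sqrt{R(A)M(A)}.$$
The function $V$ is concave and nondecreasing, with $V(0)=0$. Thus $cV(u)\le V(cu)$ for $0\le c\le1$, and the reverse inequality holds for $c\ge1$.

**Lemma 7.4.** *Let $0<\rho<1$ and $\Gamma=C\log^3(nK)$, with $C$ a large universal constant. For every random set $A$, there are finitely many adapted sets $B_i$ and constants $w_i>0$ such that*
$$|D(A)|\le\Gamma\rho^{-2}\Psi(A)+\sum_iw_i|D(B_i)|,\qquad\sum_iw_i\Psi(B_i)\le\Gamma\Psi(A).\tag{7.1}$$
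*If $A$ is adapted, they can be chosen so that also*
$$\sum_iw_i\Theta(B_i)\le\Gamma\sqrt\rho\,\Theta(A).\tag{7.2}$$

*Proof.* Write $H,M,R$ for the values at $A$. Since $|D(A)|\le2M$, we may assume $M>0$. If $A$ is adapted, we reverse time if necessary, so that $A_t$ is $\sigma(Z_s,s\ge t)$-measurable.

**Step 1: choice of the gap.** If $\alpha(b)>\rho^2M$, then $|D(A)|\le2\rho^{-2}\alpha(b)$ and no $B_i$ is needed. Otherwise, let $r\in\{1,\dots,b\}$ be the smallest integer with $\alpha(r)\le\rho^2M$. By minimality, $V(M)\ge r\rho^2M$, so
$$\sqrt{rHM/n}\le\rho^{-1}\Psi(A).$$
If $rH/n>M$, then $|D(A)|\le2M\le2\rho^{-1}\Psi(A)$, and again no $B_i$ is needed.

Assume now $rH/n\le M$. Take $q$ from Lemma 7.1, and let $\bar q=\mathbb Eq$. That lemma gives $|D(A)-D(q)|\le4\sqrt{rHM/n}$ and $M(q)\le3M$. Also, $D(\bar q)=0$ and $M(\bar q)=[A]\le2M$. Therefore
$$|D(A)-D(q-\bar q)|\le4\rho^{-1}\Psi(A),\qquad M(q+\bar q)\le5M.\tag{7.3}$$

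**Step 2: decomposition of $q-\bar q$.** Put $a=\sqrt q$, $\bar a=\sqrt{\bar q}$, $\varepsilon_j=2^{-j}$ and $J=\lceil\log_2n\rceil$. Apply Lemma 7.2 to the entries of $A$, listed by increasing $t$, with the $\sigma$-fields $\sigma(Z_s,s\le t-r)$. For $1\le j\le J$, we obtain an array $a_j$, adapted to the past, with
$$|a_j-a|\le\varepsilon_j,\qquad\mathrm{Ent}(a_j)\lesssim4^jH\log(nK).$$
Define, entry by entry,
$$g_0=0,\qquad g_j=(a_j^2-\bar q)\,\mathbf 1\{|a_j-\bar a|>2\varepsilon_j\},\qquad\xi_j=g_j-g_{j-1}.$$
If the indicator vanishes, then $|a-\bar a|\le3\varepsilon_j$. If it does not, then $a+\bar a\ge|a-\bar a|>\varepsilon_j$. In both cases, and also for $j=0$,
$$|g_j-(q-\bar q)|\le3\varepsilon_j(a+\bar a).$$
Thus $|\xi_j|\le9\varepsilon_j(a+\bar a)$. Moreover, $\xi_j\ne0$ implies $|a-\bar a|>\varepsilon_j$. We conclude that
$$|\xi_j|\le9|q-\bar q|,\qquad\xi_j^2\le162\,\varepsilon_j^2(q+\bar q).\tag{7.4}$$

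We have $|\xi_j|\le1$. Expand its positive and negative parts in base 2, down to the digit $2^{-J}$. This writes $q-\bar q$ as a sum of $O(J^2)$ terms $\pm w\mathbf 1_B$, plus an array bounded by $(J+6)/n$. In a term coming from $\xi_j$, the weight $w\le1$ is a constant, $B$ is a function of $(a_j,a_{j-1})$ adapted to the past, and $w\mathbf 1_B\le|\xi_j|$.

Split each $B$ into $B'$ and $B''$. The section $B_t$ goes to $B'$ if $w|B_t|^{1/2}\le9\rho R$, and to $B''$ otherwise. These sets, with their weights, are the $B_i$ and $w_i$. The first part of (7.1) follows from (7.3).

**Step 3: the sum of the $\Psi(B_i)$.** Let $B_i$ come from $\xi_j$, and suppose that it is not almost surely empty. Put $c=w_i^2/(324\varepsilon_j^2)$. By (7.4), $c\mathbf 1_{B_i}\le(q+\bar q)/2$. Hence $c\le1$, and $cM(B_i)\le5M/2$ by (7.3). Therefore
$$w_i^2H(B_i)V(M(B_i))\lesssim H\log(nK)\,cV(M(B_i))\lesssim H\log(nK)\,V(M).$$
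Summing over the $O(J^2)$ terms gives the second part of (7.1).

**Step 4: contraction.** By construction, $wR(B')\le9\rho R$. By (7.3) and (7.4), $wM(B')\le45M$. Thus $w\Theta(B')\le21\sqrt\rho\,\Theta(A)$.

By (7.4), $w|B_t|^{1/2}\le9\|q_t-\bar q_t\|_2\le18R$. So $wR(B'')\le18R$, and $B_t''\ne\emptyset$ forces $\|q_t-\bar q_t\|_2>\rho R$. If $A$ is adapted, Lemma 7.3 bounds the probability of this event by $8\alpha(r)/\rho\le8\rho M$. Hence $M(B'')\le8\rho M$ and $w\Theta(B'')\le12\sqrt\rho\,\Theta(A)$. Summation gives (7.2). ∎

We now prove the theorem. For every adapted $A$ and every integer $m\ge0$,
$$|D(A)|\le m\Gamma^m\rho^{-2}\Psi(A)+2(\Gamma\sqrt\rho)^m\,\Theta(A).$$
For $m=0$, this follows from $|D(A)|\le2M(A)\le2\Theta(A)$. Lemma 7.4 gives the induction step.

Take $\rho=(nK)^{-2/m}$, and use $\Theta(A)\le K^{1/4}$ and $\Psi(A)\ge1/n$. One more application of (7.1) then gives, for every random set $A$,
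$$|D(A)|\le\Lambda_0\Psi(A),\qquad\Lambda_0=(m+3)\Gamma^{m+1}(nK)^{4/m}.$$
With $m=\lceil(\log(nK)/\log\log(nK))^{1/2}\rceil$, the factor $\Lambda_0$ has the form announced for $\Lambda$.

Since $M(A)\le[A]+|D(A)|$, we have $V(M(A))\le V([A])+b|D(A)|$. Solving the resulting inequality for $|D(A)|$ yields
$$|D(A)|\le2\Lambda_0\Big(\sqrt{\frac{H(A)V([A])}n}+\alpha(b)+\frac1n\Big)+\Lambda_0^2\,\frac{bH(A)}n.\tag{7.5}$$

Finally, expand the positive and negative parts of $\hat f$ in base 2, up to an error $1/n$. Each of the $O(\log n)$ terms $\pm w\mathbf 1_A$ has $H(A)\le H$ and $w^2[A]\le v$. Hence $w^2V([A])\le V(v)$. Multiplying (7.5) by $w$ and summing proves the theorem. ∎

### 7.2 Proof of Corollary 4.3

The rounded observations take $n^{O(1)}$ values. The laws of the roundings of two reals $x,y$ are within $|x-y|/\delta$ in total variation. So the conditional probability, given the data, of an event depending on some of the $\tilde Z_t$ is a $\delta^{-1}$-Lipschitz function of the corresponding $Z_t$.

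Split the indices into residue classes modulo $r_0=\lceil n^{1-\omega}\rceil$. Each class has $m\asymp n^\omega$ elements. The roundings are conditionally independent, so (A1) bounds the strong mixing coefficients of each subsequence:
$$\alpha(j)\lesssim(m/\delta)^k(jr_0)^{-\gamma}\lesssim j^{-\gamma}.$$
Here we used $k(\omega+\nu)=\gamma(1-\omega)$. In particular, $V(v)\lesssim v^{1-1/\gamma}$.

If $H>m$, the claim is trivial. Otherwise, apply Theorem 4.1 to each subsequence with $b=\lceil(m/H)^{1/(\gamma+1)}\rceil$, and average. ∎

### 7.3 Proof of Theorems 5.1 and 6.1

We first discretize the networks, as in [17]. On $[0,1]^d$, the outputs of layer $l$ are bounded by $((N_n+1)B_n)^l$. By induction on the layers, changing every parameter by at most $u$ changes the network by at most $uG_n$.

Let $h^\circ$ be obtained by rounding the parameters of $h$ toward zero, to multiples of $1/(nG_n)$. Then $\|h-h^\circ\|_\infty\le1/n$. By (A3), $h^\circ$ has at most $\|\theta(h)\|_{\rm clip}$ nonzero parameters. Its architecture, and the position and value of each nonzero parameter, each take $O(\log^2n)$ bits. Thus
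$$\log\big|\{h^\circ:\|\theta(h)\|_{\rm clip}\le S\}\big|\lesssim(1+S)\log^2n,\qquad\mathrm{Ent}(\hat h_n^\circ)\lesssim(1+\mathbb E\|\theta(\hat h_n)\|_{\rm clip})\log^2n.\tag{7.6}$$

Put $\Delta_h=|h(\tilde X_0)-h^*(X_0)|$. In each of our settings,
$$\mathbb E\Delta_h^2\lesssim\mathcal E(h)^\beta\tag{7.7}$$
for some $\beta\in[0,1]$. In regression, $\mathcal E(h)=\mathbb E\Delta_h^2$, so $\beta=1$. In classification, $\Delta_h\le2$, so $\beta=0$ is always allowed. Moreover, $\mathcal E(h)=\mathbb E[|m(X_0)|\Delta_h]$, and (A4) gives $\mathbb E\Delta_h\le2c_3u+c_3u^{-a}\mathcal E(h)$ for all $u>0$. This yields $\beta=1/(1+a)$.

Fix $h_0\in\mathcal H_n$, and write
$$R=\mathbb E\,\mathcal E(\hat h_n),\quad R_0=\mathcal E(h_0),\quad S=\mathbb E\|\theta(\hat h_n)\|_{\rm clip},\quad S_0=\|\theta(h_0)\|_{\rm clip},\quad U=R+R_0+\tfrac1n.$$
On the grid, let $\hat f(x,y)=\ell(\hat h_n^\circ(x),y)-\ell(h_0(x),y)$. There, the loss is $O(\log n)$-Lipschitz in its first argument. The definition of $\hat h_n$ gives
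$$\mathbb EP_n\hat f\le\lambda_n(S_0-S)+O(n^{-1}\log n).$$
Loss differences are affine in $y$, rounding is unbiased, and by (A2) truncation changes $Y_0$ by $O(1/n)$ in $L^1$. Hence
$$\mathbb EP\hat f=R-R_0+O(n^{-1}\log n).$$
By (7.7) and Jensen's inequality, $\mathbb EP\hat f^2\lesssim U^\beta\log^2n$.

Apply Corollary 4.3 to $\hat f/(C\log n)$, using (7.6), and then apply Young's inequality. With $e=(1-\beta+\beta/\gamma)^{-1}\le\gamma$, we get
$$\begin{aligned}\mathbb E(P\hat f-P_n\hat f)&\le n^{o(1)}\Big\{\sqrt{U^{\beta(1-1/\gamma)}\frac{1+S}{n^\omega}}+\Big(\frac{1+S}{n^\omega}\Big)^{\gamma/(\gamma+1)}\Big\}\\&\le\lambda_n(1+S)+n^{o(1)}\Big\{\frac{U^{\beta(1-1/\gamma)}}{\lambda_nn^\omega}+(\lambda_nn^\omega)^{-\gamma}\Big\}\\&\le\lambda_n(1+S)+\frac U3+n^{-e(\omega-\mu)+o(1)}.\end{aligned}$$
When the three estimates are combined, the terms in $S$ cancel, leaving
$$R\le2R_0+\tfrac32\lambda_n(1+S_0)+O(n^{-1}\log n)+n^{-e(\omega-\mu)+o(1)}.$$
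Since $\mu<1$, the $O(\cdot)$ term is at most $\lambda_n/2$ for large $n$. The values $\beta=1$, $1/(1+a)$ and $0$ give the three stated remainders. ∎

### 7.4 Proof of Theorem 5.2

We construct a process in which a small network can read the training labels from a hidden code that is useless on new inputs.

**Step 1: the process.** Choose $\chi>0$ with
$$1-\mu<\chi<\frac{k(1+\nu)}{\gamma+2k}.$$
The upper bound is less than $1/2$. Put $w=n^\chi$ and $J=\lceil n/w^2\rceil$. Let $S$ be a power of 2 in $[w\log^2n,2w\log^2n]$. Let $\mathbb F$ be a field of characteristic 2 with $Q\asymp n^{4\gamma+4}$ elements.

Encode $\mathbb F^2$ in $\delta\mathbb Z^d$ by dividing its bits evenly among the coordinates, each coordinate being $\delta$ times a binary integer. The image has diameter $\Delta\lesssim n^{-\nu+(8\gamma+8)/d}$. Fix $d$ so large that the image lies in $[0,1]^d$ for large $n$ and
$$(\Delta/J)^kw^\gamma\to0.\tag{7.8}$$
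This is possible because $\chi(\gamma+2k)<k(1+\nu)$.

Let $\mathcal P$ be the additive group of polynomials of degree less than $S$ over $\mathbb F$. An *increment* is the polynomial $a'\sum_{i<S}(az)^i$, with $(a,a')$ uniform on $\mathbb F^2$. This is a version of the small-bias construction of [2]. The mean of a nontrivial character at an increment is the probability that a nonzero polynomial of degree less than $S$ vanishes at $a$, and so is at most $S/Q$. By Parseval's identity we obtain the following fact.

$(\star)$ For any $l$, adding independent increments to all coordinates and averaging multiplies the standard deviation of a function on $\mathcal P^l$, under the uniform law, by at most $S/Q$.

The hidden state is $\Sigma_t=(j_t,\pi_t^1,\dots,\pi_t^J)\in\{1,\dots,J\}\times\mathcal P^J$. At each step, it is redrawn uniformly with probability $n^{-2}$ (a *reset*). If there is no reset, a *switch* occurs with probability $1/w$:

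1. An increment is added to the current polynomial $\pi^j$.
2. A new index $j'$ is drawn uniformly.
3. An independent increment is added to $\pi^{j'}$.

Otherwise the state is unchanged. The transition matrix is symmetric and positive, so the chain started from the uniform law is stationary, reversible and ergodic.

Let $p_t$ be independent and uniform on $\mathbb F$, and independent of the chain. For a map $e:\mathbb F\to\{0,1\}$ chosen in Step 4, set
$$X_t=\text{the code of }\big(p_t,\ \pi_t^{j_t}(p_t)+e(p_t)\big),\qquad Y_t=2e(p_t)-1.$$
Whatever $e$ is, $X_t$ is uniform on the image of $\mathbb F^2$.

**Step 2: weak dependence.** Let $g=g(Z_{t_1},\dots,Z_{t_v})$, with all $t_i\ge r\ge0$. We claim that
$$\mathrm{sd}(\mathbb E[g\mid\Sigma_0])\lesssim v\,\mathrm{Lip}(g)\,\vartheta(r),\qquad\vartheta(r)=\frac\Delta J\exp(-r/w)+n^{-2\gamma-1}\exp(-r/n^2).\tag{7.9}$$

Put $B=v\,\mathrm{Lip}(g)\Delta$. Subtract from $g$ its value when the second field component of every argument is set to zero. The subtracted term depends only on the $p_t$. We may therefore assume that $|g|\le B$, and that changing one second component changes $g$ by at most $B/v$.

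By symmetry, $\mathbb E[g\mid j_0]$ is constant. Fix $j_0$, and condition on the times of all resets and switches and on all subsequent indices. These are independent of the initial polynomials. By Minkowski's inequality, it suffices to average the conditional standard deviations over three cases.

*A reset occurs in $(0,r]$.* The conditional standard deviation is zero.

*A switch, but no reset, occurs in $(0,r]$.* Every initial polynomial receives an increment before it can affect $g$. By $(\star)$, the conditional standard deviation is at most $BS/Q$.

*Neither occurs in $(0,r]$.* Let $T$ be the time of the first reset or switch. Obtain $g'$ from $g$ by setting to zero the second component at each $t_i\ge T$ with $j_{t_i}=j_0$. Indices at times $t\ge T$ are uniform, so this costs at most $B/J$ on average.

The polynomials other than $\pi=\pi_0^{j_0}$ affect $g'$ only after an increment. By $(\star)$, averaging them out costs at most $BS/Q$. What remains has the form
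$$\varphi(\pi)=\mathbb E_{\mathbf p}\,G(\mathbf p,\pi(\mathbf p)),\qquad\mathbf p=(p_t)_{r\le t<T},\quad|G|\le B.$$
Suppose $T-r\le S/2$, and let $\mathbf p'$ be an independent copy of $\mathbf p$. The entries of $(\mathbf p,\mathbf p')$ are distinct, except with probability at most $S^2/Q$. When they are distinct, the values of $\pi$ at them are independent and uniform. Since
$$\mathbb E\varphi^2=\mathbb E\big[G(\mathbf p,\pi(\mathbf p))\,G(\mathbf p',\pi(\mathbf p'))\big],$$
it follows that $\mathrm{Var}(\varphi)\lesssim B^2S^2/Q$. The event $T-r>S/2$ has conditional probability at most $\exp(-\tfrac12\log^2n)$.

The second case has probability at most $\exp(-r/n^2)$, and the third at most $\exp(-r/n^2-r/w)$. As $S/\sqrt Q\lesssim n^{-2\gamma-1}$, this proves (7.9). By reversibility, the same bound holds for functions of the past.

The two variables in Definition 2.1 are conditionally independent given the hidden state midway between them. By Cauchy–Schwarz, we may take $\theta$-coefficients $\lesssim\vartheta(\lfloor r/2\rfloor)$ and $\kappa$-coefficients $\lesssim\vartheta(\lfloor r/2\rfloor)^2$. These are also $\eta$- and $\lambda$-coefficients, respectively. By (7.8),
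$$\sup_{r\ge1}r^\gamma\,\vartheta(\lfloor r/2\rfloor)^k\to0.$$
Hence (A1) holds for large $n$, whatever $e$ is.

**Step 3: a small network fits the sample.** Consider the event that $[1,n]$ contains no reset and at most $2n/w$ switches, and that
$$\pi_s^{j_s}(p_t)-\pi_t^{j_t}(p_t)\ne1\qquad\text{for all }s,t\le n.$$
Condition on the switch times and indices, with no reset. If $j_s\ne j_t$, the difference is uniform. If $j_s=j_t$, it is zero or a sum of increments evaluated at $p_t$. Given $(a,p_t)$, such an increment is uniform unless $\sum_{i<S}(ap_t)^i=0$. So the difference equals 1 with probability at most $2S/Q$. The event therefore has probability tending to 1.

On this event, every training label is fitted by
$$h(p,y)=2\cdot\mathbf 1\{y+1=\pi_s^{j_s}(p)\text{ for some }s\le n\}-1.$$

We now count the parameters needed to compute $h$ on the grid. The leading bit of an integer $0\le u<2^{i+1}$ is $\sigma(u-2^i+1)-\sigma(u-2^i)$, so $O(\log n)$ layers extract all bits of $(p,y)$. Conjunctions and parities of bits are piecewise linear functions of their sum. Each field operation or equality test therefore needs bounded depth and $\mathrm{polylog}\,n$ parameters.

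Evaluating the $J$ polynomials of time 1 takes $O(JS)$ operations. Each increment equals $a'\prod_{2^i<S}(1+(ap)^{2^i})$ and takes $O(\log n)$ operations. Binary trees compute all partial sums of increments, and the final disjunction, with $O((n/w)\log n)$ operations. All these steps have depth $O(\log n)$, and carrying bits through the layers costs a further factor $O(\log n)$.

Thus $h$ is represented in $\mathcal H_n$ with at most $S_n=n^{1-\chi+o(1)}$ nonzero parameters, where $S_n$ is deterministic and does not depend on $e$. Its empirical loss is zero. Every minimizer of (1.1) consequently satisfies
$$\|\theta(\hat h_n)\|_{\rm clip}\le S_n.$$

**Step 4: choice of the target.** Take $\mu'$ with $1-\chi<\mu'<\mu\wedge1$, and an integer $l$ with $2^l\asymp n^{\mu'}$. Let $e$ be a uniformly random Boolean function of the first $l$ bits of $p$. For fixed $h$ with $|h|\le1$, Hoeffding's inequality gives
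$$\mathbb P_e\big(\mathbb E[h(X_0)Y_0\mid e]>1/4\big)\le\exp(-2^l/32).$$
By (7.6) and a union bound, we can fix $e$ such that $\mathbb E[h(X_0)Y_0]\le1/4+1/n$ whenever $\|\theta(h)\|_{\rm clip}\le S_n$. All these networks have $\mathcal E(h)\ge1/2-2/n$, for both losses. By Step 3, $\hat h_n$ is one of them with probability tending to 1.

On the other hand, a lookup table represents $h^*$ with $2^l\,\mathrm{polylog}\,n$ parameters. Its penalty is $n^{\mu'-\mu+o(1)}$, which tends to zero. ∎

### 7.5 Proof of Theorem 6.2

**(a)** Condition (A4) holds on $\mathcal Q$ with $c_3=2C_0$. Let $\varepsilon=n^{-\chi}$. By Theorem 5 of [20], there is a ReLU network $\tilde g$ with $\|\tilde g-g\|_\infty\le\varepsilon$, depth $O(\log n)$, width $O(\varepsilon^{-\zeta})$, and $O(\varepsilon^{-\zeta}\log n)$ nonzero parameters, all bounded by 1.

Let $h_0$ be $(x_d-\tilde g(x'))/\varepsilon$, truncated to $[-1,1]$. Since $\delta^{s\wedge1}\le\varepsilon$, we have $h_0(\tilde X_0)=h^*(X_0)$ unless $X_0$ lies in a band $|x_d-g(x')|\lesssim\varepsilon$. Hence
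$$\mathcal E(h_0)\lesssim\varepsilon^{1+a},\qquad\lambda_n(1+\|\theta(h_0)\|_{\rm clip})\lesssim\varepsilon^{1+a}\log n.$$
The definition of $\chi$ gives $\omega=(1+2a+\zeta+1/\gamma)\chi$, so $\omega-\mu=(a+1/\gamma)\chi$. The remainder in Theorem 6.1 is therefore $\varepsilon^{1+a}n^{o(1)}$, which proves (a).

**(b)** We combine Assouad's method with a regenerative process that stays for a long time in a rare region, a classical device for mixing sequences; see [19].

Divide $[0,1]^{d-1}$ into $N^{d-1}$ equal cubes, and put $\varepsilon=cN^{-s}$. Let $\phi_i$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported in cube $i$ and equal to 1 on its central half-cube $C_i$. For small $c$ and $\sigma\in\{0,1\}^{N^{d-1}}$, the function
$$g_\sigma=\tfrac12+4\varepsilon\sum_i\sigma_i\phi_i$$
belongs to the unit Hölder ball.

Let $R_i=C_i\times[\frac12+\varepsilon,\frac12+3\varepsilon]$ and $R=\bigcup_iR_i$. Give $X$ density 1 on $R$, and spread the remaining mass uniformly on $\{x_d\le1/4\}$. Set $m=(-1)^{\sigma_i}\varepsilon^a/2$ on $R_i$, and $m=-1/2$ on $\{x_d\le1/4\}$. The resulting law $\Pi_\sigma$ of $(X,Y)$ satisfies the marginal conditions defining $\mathcal Q$. Moreover, $p=\mathbb P(X\in R)\asymp\varepsilon$ and $\mathbb P(X\in R_i)\asymp\varepsilon^{1+\zeta}$.

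Keep a hidden mark with law $\Pi_\sigma$, and redraw it at each step with probability $1/w$. If its input lies in $R$, observe the mark. Otherwise, observe a fresh draw from $\Pi_\sigma(\cdot\mid X\notin R)$. This process is stationary with marginal $\Pi_\sigma$.

Replace the mark at time 0 by an independent one, keeping all later randomness. The new future is independent of the original past. It differs from the original future at some time $t\ge r$ with probability at most $2p\exp(-r/w)$. Thus
$$|\mathrm{Cov}(g_1,g_2)|\le2p\exp(-r/w)\,\mathrm{osc}(g_1)\,\mathrm{osc}(g_2).$$
For a function of $v$ observations bounded by 1, $\mathrm{osc}(g)\le2\wedge\big((d+2)v\,\mathrm{Lip}(g)\big)$. With $w=c'p^{-1/\gamma}$ and $c'$ small, (A1) therefore holds for all five types.

Only the marks have a law that depends on $\sigma$, and their expected number is at most $1+n/w$. If $\sigma$ and $\sigma'$ differ in one coordinate, the divergence between the two sample laws is at most
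$$(1+n/w)\,\mathrm{KL}(\Pi_\sigma,\Pi_{\sigma'})\lesssim(1+n\varepsilon^{1/\gamma})\,\varepsilon^{1+\zeta+2a}.$$
Choose $N$ so that $\varepsilon\asymp n^{-1/(1+2a+\zeta+1/\gamma)}$, with a constant small enough for this divergence to be at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

At each point of $R_i$, any classifier disagrees with the Bayes rule under one of the two values of $\sigma_i$. Averaged over $\sigma$, its expected excess risk is therefore at least
$$\frac{\varepsilon^a}2\sum_i\frac{\mathbb P(X\in R_i)}4\asymp\varepsilon^{1+a}.\qquad∎$$
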